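# Optimal Generalization of Graph Neural Networks from One Geometric Graph on an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees one labeled $\epsilon$-graph on $N$ points sampled from an unknown manifold of dimension $d\ge2$. Each node carries a scalar input but no coordinates. The learner must label a fresh graph from the same manifold. We prove that, for targets of smoothness $\beta\ge1$, the minimax risk is $N^{-\beta/d}+1/(N\epsilon^{d-1})$ up to logarithms. This holds from polylogarithmic degree up to any polynomially small bandwidth. The first term is the rate with observed coordinates. The second cannot be avoided even when the whole model is known, and it is the order of the generalization gap of graph neural networks (GNNs) of unrestricted size. For smooth targets, one training graph is therefore as good as infinitely many. At the bandwidth where the manifold-limit analysis gives the exponent $1/(d+4)$, the optimal exponent is $5/(d+4)$. The proof aligns two independent graphs to below the spacing of their nodes, even when the geometry of the manifold cannot be recovered to that accuracy.

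## I. Introduction

GNNs are often trained on one graph and deployed on another. When both graphs are sampled from a common manifold, the usual explanation compares each GNN with a manifold neural network. Wang, Cerviño and Ribeiro [1] use this comparison to argue that one large graph suffices for generalization, without restricting the VC dimension or Rademacher complexity of the model. Their work leaves open how well one can actually predict after seeing one graph, and whether further graphs would help. We answer both questions, up to logarithmic factors.

**GNN Generalization via Alignment.** Sample $N$ points from a $d$-dimensional manifold and join those within distance $\epsilon$. The resulting graph $\mathbf G_N$ carries an input $\mathbf x_N$ and a target $\mathbf y_N$, sampled from functions $f$ and $g$. The empirical and statistical risks of a predictor $F$ are
$$R_E(F)=\ell\big(F(\mathbf G_N,\mathbf x_N),\mathbf y_N\big),\qquad R_S(F)=\mathbb E\,\ell\big(F(\mathbf G_N',\mathbf x_N'),\mathbf y_N'\big),$$
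where primes denote an independent copy. Following [1], the generalization gap of a class $\mathcal H$ is
$$GA=\inf_{\mathcal H}R_S-\inf_{\mathcal H}R_E .$$
For low-pass GNNs and $\epsilon\asymp(\log N/N)^{1/(d+4)}$, the bound in [1] is of order $(\log N/N)^{1/(d+4)}$.

**Theorem (Informal).** *Suppose that the manifold, the sampling density, $f$ and $g\in C^\beta$ are unknown. Up to logarithms, the smallest statistical risk that can be guaranteed from one labeled graph is*
$$N^{-\beta/d}+\frac1{N\epsilon^{d-1}} .\tag{1}$$
*The second term is also the order of the smallest risk of any predictor, and of $GA$ for the class of all GNNs.*

Thus hiding the coordinates costs nothing for Lipschitz targets, and extra training graphs gain nothing for smooth targets, in both cases up to logarithms. The result is information-theoretic. We do not claim that the learning rule is efficient, that its networks are small, or that gradient descent finds them.

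**Related Works and Significance.** The analyses in [1]–[4] pass through a continuum limit. Keriven and Viegas [3] give a general theory of inductive learning from one graph, and show that it is at least as hard as learning with observed latent variables. Formula (1) measures the difference for geometric graphs. The minimax rate for estimating eigenpairs of the limiting operator, in the model of [5], is $N^{-2/(d+4)}$. The regression results in [6], [7] concern prediction within the training graph.

Another line of work recovers latent geometry from a single graph [8]–[11]. On a known square, Dani, Díaz, Hayes and Moore [9] obtain error $(N\epsilon^2)^{-2/3}+\sqrt{\log N/N}$. Error close to $1/N$ is attained in a dense model with a known latent space in [11]. For unknown manifolds and soft connection functions, Huang, Jiradilok and Mossel [10] estimate distances at rate $N^{-2/(d+5)}$, up to logarithms. Recovering the manifold first cannot give (1) in general. Section IV shows that the graph leaves an ambiguity of order $\epsilon^2$ in the geodesic distances and the spectrum. At the bandwidth of [1], our alignment has error about $\epsilon^5$.

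We use several earlier ideas. Coarse distances come from common neighbors and shortest paths, as in [9]. Lemma 3 is a quantitative, infinitesimal relative of the Beckman–Quarles theorem [12]. Gluing approximate charts is standard in manifold reconstruction [13]. Bounding fluctuations through Green's functions comes from stochastic homogenization [14], and matching spaces through diffusion kernels appears in [15]. The GNN implementation uses inputs as node identifiers, as in [16]. The lower bounds use standard bump functions and the displacement of one node (compare [11]).

**Organization.** Section II fixes the model. Section III constructs the alignment and states the generalization results. Section IV gives an example that separates alignment from recovery of the geometry. Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Graph Convolutions and Graph Neural Networks

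As in [1], all edges have the same weight, so we take it to be one. Let $\mathbf L$ be the graph Laplacian. A graph filter is a polynomial in $\mathbf L$, and a GNN layer computes
$$\mathbf x_l^p=\sigma\Big(\sum_q h^{lpq}(\mathbf L)\,\mathbf x_{l-1}^q+b^{lp}\mathbf 1\Big),\qquad \sigma(t)=\max(t,0).$$
The last layer omits $\sigma$. Let $\mathcal H_\infty$ be the class of all such networks, with any depth, width and filter order. A *predictor* is any measurable map from a graph and its input signal to $\mathbb R^N$.

### B. Manifolds and Geometric Graphs

**Assumption 1 (Model).** The manifold $\mathcal M\subset\mathbb R^{\mathsf D}$ is smooth, compact, connected, without boundary, and of dimension $d\ge2$. The probability measure $\mu$ has a positive Lipschitz density. The input $f:\mathcal M\to\mathbb R$ is smooth, and the identity is the only isometry of $\mathcal M$ that preserves $f$.

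Some condition of the last kind is needed. If a symmetry preserves the graph model and $f$ but changes $g$, then no predictor is consistent.

The points $x_1,\dots,x_N$ are i.i.d. with law $\mu$. Nodes $i,j$ are adjacent when $|x_i-x_j|\le\epsilon$ in $\mathbb R^{\mathsf D}$. The signals are $[\mathbf x_N]_i=f(x_i)$ and $[\mathbf y_N]_i=g(x_i)$. We write $d_{\mathcal M}$ for geodesic distance, and set
$$\lambda=\log N,\qquad n=N\epsilon^d,\qquad r_N=\frac{\epsilon}{n}=\frac1{N\epsilon^{d-1}} .$$

**Assumption 2 (Bandwidth).** We have $n\ge\lambda^A$ and $\epsilon\le N^{-\kappa}$, where $A=A(d)$ is a sufficiently large constant and $\kappa>0$ is arbitrary and fixed.

**Assumption 3 (Loss).** With norms normalized by averaging over nodes,
$$\|\hat{\mathbf y}-\mathbf y\|_1\le\ell(\hat{\mathbf y},\mathbf y)\le\|\hat{\mathbf y}-\mathbf y\|_2 .$$

Our upper bounds use only the right inequality, which holds for every normalized Lipschitz loss of [1]. The lower bounds use only the left one.

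Throughout, $N$ is large. Constants in $O(\cdot)$ may depend on the model, $\kappa$ and $\beta$. The notation $U\lesssim V$ means $U\le\lambda^CV$. The exponent $C$ depends only on $d$, and on $\beta$ in bounds involving the target. It never depends on $A$, which is fixed last. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. We write $B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^d$.

For $p\in\mathcal M$, let $\iota_p(u)=\exp_p(\epsilon u)$ on $B_{100}$. In this chart, adjacency means $c_p\le1$, where
$$c_p(u,v)=\epsilon^{-2}|\iota_p(u)-\iota_p(v)|^2=|u-v|^2+O(\epsilon^2)\quad\text{in every }C^k .\tag{2}$$

Call a family of functions *tame* if it is within $O(1/N)$, in every $C^k$, of polynomials with bounded coefficients and degree bounded in terms of $d,\kappa$. Since $\epsilon\le N^{-\kappa}$, Taylor's theorem shows that $c_p$ and the transitions between overlapping charts are tame. Compositions of tame maps are tame. So is the inverse of $\mathrm{id}+q$, when $q$ has bounded degree and coefficients $O(\epsilon)$, because each step of the fixed-point iteration gains a factor $O(\epsilon)$.

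## III. Alignment and Generalization Analysis of GNNs

The constructions below use only the observations and $d,\epsilon,\kappa,\beta$. Quantities left undefined on an exceptional sample receive arbitrary default values.

### A. Charts from a Graph

Let $\varphi(t)$ be the fraction of a unit ball covered by a second unit ball at distance $t\in[0,2]$. Let $\mathcal N_j$ be the closed neighborhood of node $j$. Give the edge $jk$ the length
$$\epsilon\Big[\varphi^{-1}\Big(\frac{2|\mathcal N_j\cap\mathcal N_k|}{|\mathcal N_j|+|\mathcal N_k|}\Big)+\lambda^{-10}\Big].\tag{3}$$
Let $\hat d$ be the shortest-path distance, and put $V_i=\{j:\hat d_{ij}\le26\epsilon\}$.

**Definition 1.** A *fit* at node $i$ consists of points $z^i_j\in\mathbb R^d$ for $j\in V_i$, with $z^i_i=0$, and a function $\hat c_i(u,v)=|u-v|^2+E(u,v)$. Here $E$ is a polynomial of degree at most $\lceil2/\kappa\rceil+4$, with coefficients at most $\lambda\epsilon^2$ in absolute value. For all distinct $j,k\in V_i$ we require:

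- $\big||z^i_j-z^i_k|-\hat d_{jk}/\epsilon\big|\le\lambda^{-9}$;
- $\hat c_i(z^i_j,z^i_k)\le1+1/N$ if $j,k$ are adjacent, and $\hat c_i(z^i_j,z^i_k)\ge1-1/N$ otherwise.

We select one fit at each node by a fixed rule. The rule depends only on the subgraph within $\lambda^{11}$ hops and the relative order of its nodes. This subgraph determines all the constraints.

The graph need not determine the Riemannian metric beyond relative accuracy $\epsilon^2$. We therefore work with another metric, defined by the adjacency relation itself.

**Lemma 1.** *To each smooth $c(u,v)$ that is sufficiently $C^3$-close to $|u-v|^2$ near $\{|u-v|=1\}$, one can assign a Riemannian metric $\gamma[c]$ with the following properties.*

*(a) It depends only on the hypersurface $\{c=1\}$, and it commutes with coordinate changes close to rigid motions.*

*(b) $\|\gamma[c]-\gamma[\tilde c]\|_\infty=O(\|c-\tilde c\|_{C^2})$.*

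*(c) If $c-|u-v|^2=O(\eta)$ in every $C^k$, then $\gamma[c]-I=O(\eta)$ in every $C^k$.*

By (a), the metrics $\epsilon^2\gamma[c_p]$ glue to a deterministic metric $\mathfrak g_\epsilon$ on $\mathcal M$. It is within a factor $1+O(\epsilon^2)$ of the original metric. Put $\gamma_i=\gamma[\hat c_i]$.

**Proposition 1.** *W.o.p., fits exist at all nodes and every fit has the following property. There is a map $\phi_i=\mathsf R_i\circ(\mathrm{id}+q_i)$, with $\mathsf R_i$ a rigid motion and $q_i$ a polynomial with coefficients $O(\epsilon)$ and degree bounded in terms of $d,\kappa$, such that $T_i=\iota_{x_i}\circ\phi_i^{-1}$ satisfies*
$$d_{\mathcal M}(T_iz^i_j,x_j)\lesssim r_N\quad\text{if }|z^i_j|\le15,\qquad\quad \big|\epsilon^{-2}T_i^*\mathfrak g_\epsilon-\gamma_i\big|\lesssim\frac1n\quad\text{on }B_{15}.\tag{4}$$

The maps $T_i$ are not observed and appear only in the analysis. The maps $\phi_i^{-1}$ and $T_i^{-1}T_j$ are tame. Let $D=D(d,\kappa)$ bound the degrees of their polynomial approximations.

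### B. Alignment of Two Graphs

Define the set of *virtual nodes* $\Omega=\{1,\dots,N\}\times B_1$, and put $T(i,\xi)=T_i\xi$. We identify node $i$ with $(i,0)$, and extend $\hat d$ to $\Omega$ through the first coordinate.

For $j\in V_i$ with $|z^i_j|\le6$, let $\Psi_{ij}$ be a polynomial map of degree at most $D$ that minimizes
$$\max\big\{|\Psi_{ij}(z^j_k)-z^i_k|:\ k\in V_i\cap V_j,\ |z^j_k|\le2\big\}.$$
Ties are broken using only the two fits.

Let $d_i$ be the distance function of $\gamma_i$. Fix a smooth $\chi\ge0$ that equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Put
$$h=\epsilon/\lambda,\qquad \nu=e^{h^2}-1,\qquad \mathsf k(t)=(4\pi h^2)^{-d/2}e^{-\lambda^2t^2/4}\chi(t).$$
Define a measure and a symmetric kernel on $\Omega$ by
$$d\hat m(i,\xi)=\frac{\chi(2d_i(\xi,0))}{\sum_{j\in V_i}\chi(2d_i(\xi,z^i_j))}\,\epsilon^d\,d\mathrm{vol}_{\gamma_i}(\xi),$$
$$\hat k\big((i,\xi),(j,\xi')\big)=\tfrac12\mathsf k\big(d_i(\xi,\Psi_{ij}\xi')\big)+\tfrac12\mathsf k\big(d_j(\xi',\Psi_{ji}\xi)\big).$$
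A term is zero when its transition map is undefined. Let $\hat\psi_\omega$ be $\hat k(\omega,\cdot)$ normalized to have $\hat m$-integral one. Finally, set
$$\hat{\mathcal A}v(\omega)=\nu v(\omega)+\int\hat k(\omega,\omega')\big(v(\omega)-v(\omega')\big)\,d\hat m(\omega'),\qquad \hat\Gamma(\omega,\omega')=h^2\big\langle\hat\psi_\omega,\hat{\mathcal A}^{-1}\hat\psi_{\omega'}\big\rangle_{\hat m}.$$

Let $G$ be the kernel of $(1+\Delta_{\mathcal M})^{-1}$, where $\Delta_{\mathcal M}\ge0$ is the Laplace–Beltrami operator. Call a pair $x,y$ *far* if $d_{\mathcal M}(x,y)\ge\lambda^{-2}$.

**Proposition 2.** *There are deterministic functions $\Gamma_N$ that converge to $G$ in $C^1$ on compact sets off the diagonal, with $|\nabla\Gamma_N|\lesssim1$ on far pairs, such that w.o.p.*
$$|\hat\Gamma(\omega,\omega')-\Gamma_N(T\omega,T\omega')|\lesssim r_N\quad\text{whenever }T\omega,T\omega'\text{ are far}.$$

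The bias $\Gamma_N-G$ may be much larger than $r_N$. This does no harm, because the training and test graphs share it.

We extend signals to $\Omega$ by interpolation. Given the node values of $U\in C^\beta$ and a virtual node $\omega=(i,\xi)$, choose a polynomial $p$ of degree at most $\lceil\beta\rceil D$ that minimizes
$$\max\big\{|p(z^i_j)-U(x_j)|:\ |z^i_j-\xi|\le\lambda^2n^{-1/d}\big\},$$
and put $\hat U(\omega)=p(\xi)$. For $U=f$ we use $\beta=d$.

Now take a test graph with points $x'_i$, and compute its $\hat d'$ and $\hat\Gamma'$. Let $f'_i$ be its inputs, rounded down to multiples of $1/N$. Consider the maps $\pi:\{1,\dots,N\}\to\Omega$ that satisfy $|\hat d(\pi i,\pi j)-\hat d'_{ij}|\le\lambda^{-2}$ for all $i,j$. Choose one that minimizes, to within $1/N$,
$$\max_i|\hat f(\pi i)-f'_i|+\max_{\hat d'_{ij}\ge1/\lambda}\big|\hat\Gamma(\pi i,\pi j)-\hat\Gamma'(i,j)\big| .\tag{5}$$

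**Theorem 1 (Alignment).** *Under Assumptions 1 and 2, w.o.p.*
$$\max_i d_{\mathcal M}\big(T\pi(i),x'_i\big)\lesssim\frac1{N\epsilon^{d-1}} .$$

Since $r_N=N^{-1/d}n^{-(d-1)/d}$, this error is below the spacing of the nodes throughout the range of Assumption 2.

### C. Generalization of GNNs

The learned predictor outputs $\hat g(\pi i)$ at test node $i$, clipped to $[-1,1]$. Averaging over all orderings of the test nodes gives a permutation-equivariant predictor $\hat F$.

**Theorem 2 (Minimax risk from one graph).** *Let Assumptions 1–3 hold, and let $\beta\ge1$.*

*(i) W.o.p. over the training graph, for all $g$ with Hölder norm $\|g\|_{C^\beta}\le1$,*
$$R_S(\hat F)\lesssim N^{-\beta/d}+\frac1{N\epsilon^{d-1}} .$$
*If $df\ne0$ almost everywhere, the training data also determine a sequence of GNNs in $\mathcal H_\infty$, all but finitely many of which obey this bound.*

*(ii) There is $c>0$ such that every learning rule $\tilde F$, even one that is given $\mathcal M$, $\mu$ and $f$, satisfies*
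$$\sup_{\|g\|_{C^\beta}\le1}\mathbb E\,R_S(\tilde F)\ge c\Big(N^{-\beta/d}+\frac1{N\epsilon^{d-1}}\Big).$$

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $df\ne0$ almost everywhere, that $g$ is continuously differentiable, and that $df$ and $dg$ are linearly independent at some point. Then every predictor has $R_S\ge cr_N$, and the gap of $\mathcal H_\infty$ satisfies*
$$c\,r_N\le GA\lesssim r_N\quad\text{almost surely}.$$
*If also $\|g\|_{C^d}\le1$, then w.o.p. $R_S(\hat F)\lesssim\inf_FR_S(F)$, where the infimum is over all predictors.*

**Remark 1.** The last infimum includes predictors trained on arbitrarily many graphs. In this sense one graph is enough.

**Remark 2.** The gap bound in [1] concerns low-pass GNNs, while Corollary 1 concerns all GNNs. Neither gap bound implies the other. Theorem 2 controls the test risk itself, with no training-error or approximation term left over.

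### D. Generalization Exponent and Number of Nodes

For $\epsilon=N^{-\kappa}$ with $0<\kappa<1/d$, the minimax risk $R^*$ satisfies
$$\log R^*=-\min\Big\{\frac\beta d,\ 1-(d-1)\kappa\Big\}\log N+O(\log\log N).$$
The two regimes meet at $\beta_*=d-d(d-1)\kappa$, which exceeds one. Below $\beta_*$, the number of labels limits the risk. Above it, the resolution of the test graph does. At $\kappa=1/(d+4)$ the exponent is $\min\{\beta/d,\,5/(d+4)\}$.

## IV. Example

Sample the unit sphere $S^d$ uniformly, with an input $f$ satisfying Assumption 1. Compare the standard embedding with
$$x\mapsto\frac R{\sqrt3}\,(x,xx^{\mathsf T}),\qquad R^2=(1-\epsilon^2/6)^{-1}.$$
If $q=|x-y|^2\in[0,4]$, the squared distance in the second embedding is $R^2q(1-q/6)$. For $\epsilon\le1$, this is at most $\epsilon^2$ exactly when $q\le\epsilon^2$. The two manifolds therefore produce identical graphs, inputs and labels.

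Intrinsically, they are round spheres of radii $1$ and $R=1+\epsilon^2/12+O(\epsilon^4)$. Any estimate of the diameter, or of the first positive Laplace–Beltrami eigenvalue, errs by order $\epsilon^2$ on one of them. Theorem 1 applies to the standard sphere, and hence to both, since the data coincide. When $\epsilon$ is polynomially larger than $N^{-1/(d+1)}$, its error is polynomially smaller than $\epsilon^2$.

## V. Conclusion

We determined, up to logarithms, the minimax risk of learning from one geometric graph on an unknown manifold, and the generalization gap of unrestricted GNNs. The optimal rule compares the two graphs directly, so their common bias cancels. Efficient training, noisy labels and the exact logarithmic factors are not addressed here.

## References

[1] Z. Wang, J. Cerviño, A. Ribeiro, "Generalization of geometric graph neural networks with Lipschitz loss functions," arXiv:2409.05191.

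[2] Z. Wang, J. Cerviño, A. Ribeiro, "A manifold perspective on the statistical generalization of graph neural networks," arXiv:2406.05225.

[3] N. Keriven, Y. Viegas, "A theory of inductive node-level generalization from a single large graph," arXiv:2611.30937.

[4] J. Tengler, C. Brune, J. A. Iglesias, "Manifold limit for the training of shallow graph convolutional neural networks," arXiv:2601.06025.

[5] N. García Trillos, C. Li, R. Venkatraman, "Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds," arXiv:2506.00171.

[6] P. Rosa, J. Rousseau, "Nonparametric regression on random geometric graphs sampled from submanifolds," arXiv:2405.20909.

[7] J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber, "Semi-supervised learning on graphs using graph neural networks," arXiv:2602.17115.

[8] E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen, "On the estimation of latent distances using graph distances," arXiv:1804.10611.

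[9] V. Dani, J. Díaz, T. P. Hayes, C. Moore, "Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier," arXiv:2107.14323.

[10] H. Huang, P. Jiradilok, E. Mossel, "Denoising distances beyond the volumetric barrier," arXiv:2604.00432.

[11] "Graph matching in random geometric graphs II: Information-theoretic limits," arXiv:2612.38487.

[12] F. S. Beckman, D. A. Quarles, "On isometries of Euclidean spaces," *Proc. Amer. Math. Soc.* 4, 1953.

[13] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, H. Narayanan, "Reconstruction and interpolation of manifolds I," *Found. Comput. Math.* 20, 2020.

[14] A. Gloria, F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations," *Ann. Probab.* 39, 2011.

[15] F. Mémoli, "A spectral notion of Gromov–Wasserstein distance and related methods," *Appl. Comput. Harmon. Anal.* 30, 2011.

[16] A. Loukas, "What graph neural networks cannot learn: depth vs width," *ICLR*, 2020.

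[17] N. Berline, E. Getzler, M. Vergne, *Heat Kernels and Dirac Operators*, Springer, 1992, Ch. 2.

[18] S. Y. Cheng, P. Li, S.-T. Yau, "On the upper estimate of the heat kernel of a complete Riemannian manifold," *Amer. J. Math.* 103, 1981.

[19] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

## Appendix

### A. Proof of Lemma 1

Fix a point $u$ and a covector $\xi\ne0$. By perturbation of the Euclidean case, there are unique points $v_\pm$ with
$$c(u,v_\pm)=1,\qquad d_uc(u,v_\pm)=\pm t_\pm\xi,\qquad t_\pm>0 .$$
They are the centers of two unit spheres tangent at $u$. The function
$$\frac{c(\cdot,v_+)-1}{2t_+}+\frac{c(\cdot,v_-)-1}{2t_-}$$
has a critical point at $u$, so its Hessian there is independent of coordinates. Let $\mathsf Q(\xi,e)$ be this Hessian evaluated on $(e,e)$, for $e\in\ker\xi$.

Multiplying $c-1$ by a positive function changes the Hessian only by terms that contain $\xi$ as a factor. Hence $\mathsf Q$ depends only on $\{c=1\}$. In the Euclidean case, $\mathsf Q(\xi,e)=|\xi||e|^2$.

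For an inner product $\gamma$, let $(e,e')$ be a uniformly random $\gamma$-orthonormal pair. Define $\gamma[c]$ at $u$ by the coordinate-free equation
$$\mathbb E\Big[\big(\mathsf Q(\gamma(e',\cdot),e)-1\big)\,e\otimes e\Big]=0 .$$
In the Euclidean case, $\gamma=I$ is a solution. The derivative of the equation there, in a symmetric direction $H$, is
$$\mathbb E\big[\big(\tfrac12H(e',e')-H(e,e)\big)e\otimes e\big].$$
By Cauchy–Schwarz, its pairing with $H$ is at most $-\frac12\mathbb E\,H(e,e)^2$. The derivative is therefore invertible.

The implicit function theorem gives a unique solution near $I$, with smooth dependence on parameters. This proves (c), and uniqueness gives (a). On unit vectors and covectors, $\mathsf Q$ is $C^1$-close to its Euclidean value, and replacing $c$ by $\tilde c$ changes it by $O(\|c-\tilde c\|_{C^2})$. This gives (b). ∎

### B. Sampling Estimates

In Appendices B–D, the nodes form a Poisson process of intensity $N\mu$, ordered by independent uniform marks. Conditioning on exactly $N$ points recovers the i.i.d. model. That event has probability of order $N^{-1/2}$, so w.o.p. statements transfer.

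Chernoff and union bounds give the following w.o.p.

- Every ball of radius $\lambda^{3/2}N^{-1/d}$ contains a node.
- Every ball with radius in $[\epsilon/10,30\epsilon]$ contains $\asymp n$ nodes.
- On every edge, the ratio in (3) is $\varphi(d_{\mathcal M}(x_j,x_k)/\epsilon)+O(\epsilon+\lambda n^{-1/2})$.

The derivative of $\varphi$ is bounded away from zero on $[0,3/2]$. So each length (3) exceeds the geodesic length by an amount in $[0,2\epsilon\lambda^{-10}]$. Following a geodesic in steps of about $\epsilon/2$ gives
$$0\le\hat d_{jk}-d_{\mathcal M}(x_j,x_k)\le O(\lambda^{-10})\big(d_{\mathcal M}(x_j,x_k)+\epsilon\big).\tag{6}$$

Put $\theta=\lambda^{-2}$ and $s=\lambda^{C_0}/n$, where $C_0=C_0(d)$ is chosen below. For large $A$ we have $1/N\le s\le\lambda^{-7}$. In the chart at node $i$, write $c=c_{x_i}$ and $u_j=\iota_{x_i}^{-1}(x_j)$. Call a pair $(j,k)$ *inner* if $c(u_j,u_k)\in[1-s,1]$, and *outer* if $c(u_j,u_k)\in(1,1+s]$.

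**Lemma 2.** *W.o.p., the following hold in the chart at every node, for all $u_j\in B_{25}$ and all unit vectors $e$.*

*(a) There are an inner pair $(j,k)$ and an outer pair $(j,k')$ with $u_k,u_{k'}=u_j+e+O(\lambda^{-7})$.*

*(b) If $|u_k-u_j|\le\lambda^{-5}$, there are nodes $j=j_0,j_1,\dots,j_L=k$, with $L=2\lceil\lambda\rceil$, such that each $(j_{2m},j_{2m+1})$ is inner and each $(j_{2m+2},j_{2m+1})$ is outer. The even nodes lie at $u_j+O(\theta)$ and the odd nodes at $u_j+e+O(\theta)$.*

*Proof.* By the Mecke formula and a $\lambda^{-7}$-net of directions, it suffices to treat a fixed chart, fixed endpoints and a fixed $e$.

Let $\Pi$ be the projection onto $e^\perp$. The *forward cap* of width $\vartheta$ at $u$ is
$$\{y:\ c(u,y)\in[1-s,1],\ |\Pi(y-u)|\le\vartheta,\ e\cdot(y-u)>0\}.$$
The *backward cap* uses $(1,1+s]$ and $-e$ instead. Each has volume $\asymp s\vartheta^{d-1}$. For $\vartheta=\lambda^{-7}$ and large $C_0$, its expected number of nodes exceeds $\lambda^2$. Applying this to $\pm e$ proves (a).

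For (b), consider the Markov chain that starts at $u_j$ and jumps alternately to uniform points of forward and backward caps. The first $L-4$ steps have width $\lambda^{-7}$, and the last four have width $\theta$. Let $p_{t,t'}$ be its transition densities. We claim that, for some $K=\lambda^{C_1}$ with $C_1=C_1(d)\ge1$,
$$p_{t,t'}\le K/s,\qquad p_{t,t'}\le K\ \text{ if }t'-t\ge4,\qquad p_{0,L}(u_j,u_k)\ge1/K .\tag{7}$$

*Upper bounds.* The first bound follows from the volumes of the caps. For the second, let $u'=u+rb$ with $|b|=1$ and $r=O(\theta)$. By (2),
$$F(y):=\frac{c(u,y)-c(u',y)}r=2b\cdot(y-u)-r+O(\epsilon^2)\quad\text{in }C^1 .$$
We bound the volume of the points $y\in B(u+e,2\theta)$ at which both $c(u,y)$ and $c(u',y)$ lie in $[1-s,1+s]$. Such points have $|F|\le2s/r$.

If $|b\cdot e|\ge1/2$, there are no such points unless $r\le4s$. Otherwise, let $\Pi'$ project onto $\{e,b\}^\perp$, and consider
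$$\Xi(y)=\big(c(u,y),\,F(y),\,\Pi'(y-u)\big).$$
Its derivative is within $O(\theta)$ of a uniformly invertible constant matrix, so $\Xi$ is bi-Lipschitz on this ball. In all cases the volume is $O(s^2/(r+s))$. The same holds with $-e$ in place of $e$. Thus
$$p_{t,t+2}(u,u')\lesssim(|u-u'|+s)^{-1}.$$
Since $d\ge2$, the square of the right side has integral $O(\lambda)$ on bounded sets. Cauchy–Schwarz now bounds the four-step densities, and hence all longer ones.

*Lower bound.* Suppose that $r$, $|b\cdot e|$ and $s/r$ are all $o(\theta)$. Then $\Xi(B(u+e,\theta/2))$ contains a ball of radius $\asymp\theta$ about $(1,0,0)$. Within that ball, the conditions $\Xi_1\in[1-s,1]$ and $\Xi_1-r\Xi_2\in(1,1+s]$ cut out volume $\gtrsim s^2$. So two steps of width $\theta$ lead from $u$ to $u'$ with density $\gtrsim1$.

After $L-4$ steps, the chain is within $O(\lambda^{-6})$ of $u_j$. Fix a unit vector $b_0\perp e$, and let the position at time $L-2$ range over $B(u_j+\lambda^{-5/2}b_0,\lambda^{-5})$. Both remaining double steps then satisfy the conditions above. This proves (7).

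For at most three steps, the integral of $p_{t,t'}$ over its first variable is $O(1)$. Together with (7), and after enlarging $K$, this shows that the integral of any $p_{t,t'}^2$ over either variable is at most $K^2/s$.

*Second moment.* Thin the process into $L\lceil\lambda^2\rceil$ independent Poisson processes. Each has intensity $\varsigma(y)\ge n/K$ in the chart. Take $L-1$ of them as layers, and set
$$Z=\sum_{y_1,\dots,y_{L-1}}\frac{\prod_{t=1}^Lp_{t-1,t}(y_{t-1},y_t)}{\prod_{t=1}^{L-1}\varsigma(y_t)},\qquad y_0=u_j,\quad y_L=u_k,$$
where $y_t$ runs over layer $t$. Then $\mathbb EZ=p_{0,L}(u_j,u_k)\ge1/K$. Sorting pairs of paths by the layers in which they coincide gives
$$\operatorname{Var}Z=\sum_{m\ge1}\ \sum_{0=t_0<\dots<t_{m+1}=L}\int\prod_{l=0}^mp_{t_l,t_{l+1}}(y_{t_l},y_{t_{l+1}})^2\prod_{l=1}^m\frac{dy_{t_l}}{\varsigma(y_{t_l})}.$$

Bound the factor with the longest time gap by its supremum. This is at most $K^2$ if $m+1\le L/4$, and at most $K^2N^2$ always. Then integrate the variables one at a time, moving outward from that gap. Each integration costs at most $K^3/(ns)$.

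Choose $C_0$ so that $LK^3/(ns)\le K^{-5}$. Then
$$\operatorname{Var}Z\le K^2\sum_{m\ge1}K^{-5m}+K^2N^2\sum_{m>L/4-1}K^{-5m}=o(K^{-2}).$$
Hence $Z>0$ with probability at least $1/2$, and $Z>0$ yields the required path. The $\lceil\lambda^2\rceil$ independent trials all fail with probability at most $2^{-\lambda^2}$. ∎

### C. Proof of Proposition 1

For a bounded Borel field $w:B_{20}\to\mathbb R^d$, define
$$\mathcal Rw(u,e)=e\cdot\big(w(u+e)-w(u)\big),\qquad |e|=1,\quad u,u+e\in B_{20}.$$
Norms in this appendix are supremum norms. Let $\mathcal K$ be the space of infinitesimal rigid motions. Let $\mathcal V$ be either $\{0\}$ or the polynomial functions of $(u,e)\in\mathbb R^d\times S^{d-1}$ of degree at most some fixed $D'$. Put $\mathcal W=\{w:\mathcal Rw\in\mathcal V\}$.

We use two standard facts about polynomials of bounded degree. All norms on them are equivalent. Also, their supremum on a ball is at most twice their maximum on any subset that is sufficiently dense relative to the radius.

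**Lemma 3.** *If $\mathcal V=\{0\}$, then $\mathcal W=\mathcal K$. Otherwise $\mathcal W$ consists of polynomials of degree at most $D'+2$. In both cases,*
$$\operatorname{dist}(w,\mathcal W)=O\big(\operatorname{dist}(\mathcal Rw,\mathcal V)\big).$$

*Proof. Smooth solutions.* Let $w$ be smooth with $\mathcal Rw=0$ in $B_{17}$, and put $M=\nabla w$. Differentiating in $u$ gives
$$e\cdot M(u+e)b=e\cdot M(u)b\quad\text{for every }b .$$
Differentiating in $e$ then gives
$$b\cdot\big(w(u+e)-w(u)\big)=-e\cdot M(u)\big(b-(b\cdot e)e\big).$$

For orthonormal $b_1,b_2$, take $e,e'=\frac{\sqrt3}2b_1\pm\frac12b_2$. The points $u+e$ and $u+e'$ are at unit distance. With $\mathsf S$ the symmetric part of $M(u)$, it follows that
$$0=(e-e')\cdot\big(w(u+e)-w(u+e')\big)=\tfrac34\big(\mathsf S(b_1,b_1)-\mathsf S(b_2,b_2)\big).$$
So $\mathsf S=\alpha(u)I$ for a scalar function $\alpha$.

The first identity with $b=e$ gives $\alpha(u+e)=\alpha(u)$. Nearby points have a common unit neighbor, so $\alpha$ is constant on $B_{10}$. The flux of $w$ through a unit sphere vanishes, so $\alpha=0$. Thus $w$ agrees with an element of $\mathcal K$ on $B_{10}$.

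*Continuation.* If $|u|\ge2$ and $e$ is within angle $\pi/6$ of $-u$, then $|u+e|\le|u|-1/2$. These directions span $\mathbb R^d$. Moving outward in boundedly many steps gives
$$\|w\|=O\Big(\sup_{B_2}|w|+\|\mathcal Rw\|\Big).\tag{8}$$

*Compactness.* Let $\mathcal Sw(u)=d\,\mathbb E_e\big[e\,(e\cdot w(u+e))\big]$, with $e$ uniform on the sphere. Then $w=\mathcal S^2w+O(\|\mathcal Rw\|)$ on $B_{18}$. For $d\ge2$, the sum of two independent uniform unit vectors has a density. So $\mathcal S^2$ is convolution with an integrable kernel.

Suppose that $\|w_m\|\le2$, $\operatorname{dist}(w_m,\mathcal K)=1$ and $\|\mathcal Rw_m\|\to0$. The fields $\mathcal S^2w_m$ are equicontinuous. Hence a subsequence of $w_m$ converges uniformly on $B_{18}$ to a continuous solution of $\mathcal Rw=0$. By mollification and the first step, the limit agrees with an element of $\mathcal K$ on $B_{10}$. Subtracting this element contradicts (8). Therefore $\operatorname{dist}(w,\mathcal K)=O(\|\mathcal Rw\|)$.

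*General $\mathcal V$.* We have shown that $\mathcal R$ has closed range. The range stays closed modulo the finite-dimensional space $\mathcal V$, so the open mapping theorem gives the inequality.

If $\mathcal Rw\in\mathcal V$, then on $B_{18}$ the field $w$ is $\mathcal S^2w$ plus a polynomial, and so is continuous. Apply the first step to the derivatives of order $D'+1$ of its mollifications. It follows that $w$ equals a polynomial $q$ of degree at most $D'+2$ on $B_{10}$. Then $\mathcal R(w-q)$ is a polynomial that vanishes for $u\in B_9$, hence identically. By (8), $w=q$. ∎

Write $e_{jk}=(u_k-u_j)/|u_k-u_j|$. The next lemma holds on the events of Appendix B.

**Lemma 4.** *Let $\Delta\in\mathcal V$, and attach vectors $w_j$ with $|w_j|\le t$ to the nodes in $B_{25}$. Suppose that*
$$e_{jk}\cdot(w_k-w_j)-\Delta(u_j,e_{jk})\quad\begin{cases}\le\tau&\text{on inner pairs},\\ \ge-\tau&\text{on outer pairs}.\end{cases}\tag{9}$$
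*Then $\|\Delta\|=O(t+\tau)$, and there is $q\in\mathcal W$ with $\|q\|=O(t)$ and*
$$\max_j|w_j-q(u_j)|=O\big(\lambda\tau+\lambda(s+\epsilon^2)t\big).$$

*Proof.* Lemma 2(a) and the density of the nodes give $\|\Delta\|\le2t+\tau+o(\|\Delta\|)$. This is the first claim.

Choose $q\in\mathcal W$ to minimize $\eta=\max_j|w_j-q(u_j)|$. Then $\eta\le t$ and $\|q\|=O(t)$. Inner and outer pairs have length $1+O(s+\epsilon^2)$. So (9) persists when we replace $w$, $\Delta$ and $\tau$ by
$$w-q,\qquad \Delta-\mathcal Rq,\qquad \tau'=\tau+O((s+\epsilon^2)t).$$
After this replacement, $\|\Delta\|=O(\eta+\tau')$.

Take a path from Lemma 2(b), with $u_j\in B_{21}$. Subtract the two inequalities (9) at an odd node. The values of $\Delta$ cancel up to $O(\theta\|\Delta\|)$, leaving
$$e\cdot(w_{j_{2m+2}}-w_{j_{2m}})\le O(\tau'+\theta\eta).$$
Sum over $m$. Since $e$ is arbitrary,
$$|w_k-w_j|=O(\zeta)\quad\text{if }|u_k-u_j|\le\lambda^{-5},\qquad\text{where }\zeta=\lambda(\tau'+\theta\eta).$$

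Extend $w$ to $B_{20}$ by its value at the nearest node. By Lemma 2(a), the two one-sided inequalities now combine to give $\|\mathcal Rw-\Delta\|=O(\zeta)$. Lemma 3 yields $q'\in\mathcal W$ with $|w-q'|=O(\zeta)$ on $B_{20}$. Consequently $\|\Delta-\mathcal Rq'\|=O(\zeta)$ and $\|q'\|=O(\eta+\zeta)$.

The vectors $w_j-q'(u_j)$ thus satisfy (9) with $\Delta=0$ and slack $O(\zeta)$. Repeat the continuation argument for (8), using the pairs of Lemma 2(a). It bounds these vectors by $O(\zeta)$ on all of $B_{25}$. Minimality of $\eta$ gives $\eta=O(\lambda\tau'+\lambda\theta\eta)$. Since $\lambda\theta\to0$, we obtain $\eta=O(\lambda\tau')$. ∎

*Proof of Proposition 1.* By (2) and (6), the points $u_j$ and the Taylor polynomial of $c$ form a fit. Now take any fit $(z_j,\hat c)$.

*Approximation by a rigid motion.* The pairwise distances of the $z_j$ and the $u_j$ agree to $O(\lambda^{-9})$. Apply polarization with nodes near the standard basis vectors. This shows that
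$$t=\min_{\mathsf R}\max_{u_j\in B_{25}}|\mathsf R^{-1}z_j-u_j|=O(\lambda^{-9}),$$
where $\mathsf R$ ranges over rigid motions. Move the fit so that the identity attains the minimum.

Inner pairs are edges and outer pairs are non-edges. Expanding $|z_k-z_j|^2$ shows that $w_j=z_j-u_j$ satisfies (9) with $\Delta=0$ and $\tau=O(s+\lambda\epsilon^2+t^2)$. Apply Lemma 4 with $\mathcal V=\{0\}$. For $q\in\mathcal K$ of size $O(t)$, the map $\mathrm{id}+q$ is within $O(t^2)$ of a rigid motion. Minimality therefore gives $t=O(\lambda s+\lambda^2\epsilon^2+\lambda t^2)$, and so
$$t=O(\lambda s+\lambda^2\epsilon^2).$$
If $s\ge\epsilon^2$, this and Lemma 1(c) prove (4) with $q_i=0$.

*Polynomial corrections.* Suppose that $s<\epsilon^2$. Let $\varrho(u,e)$ be the solution near $1$ of $c(u,u+\varrho e)=1$. Fixed-point iteration shows that $\varrho$ is tame.

Assume inductively that $\phi=\mathrm{id}+q$, where $q$ has bounded degree and coefficients $O(\epsilon)$. Assume also that the residuals $w_j=z_j-\phi(u_j)$ have maximum norm $t\le\epsilon$. This holds initially with $q=0$. The function
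$$\Theta(u,e)=\hat c\big(\phi(u),\phi(u+\varrho(u,e)e)\big)-1$$
is tame. On inner and outer pairs, Taylor expansion gives
$$\hat c(z_j,z_k)-1=\Theta(u_j,e_{jk})+2e_{jk}\cdot(w_k-w_j)+O(s+\epsilon t).$$

So (9) holds with $\tau=O(s+\epsilon t)$ and a polynomial $\Delta=-\Theta/2+O(1/N)$ of bounded degree. Add the polynomial supplied by Lemma 4 to $\phi$. This preserves the inductive assumptions and replaces $t$ by $O(\lambda s+\lambda\epsilon t)$. After $\lceil1/\kappa\rceil+1$ rounds, $t=O(\lambda s)$. This is the first bound in (4).

*The metric.* For the final $\phi$, the first claim of Lemma 4 and equivalence of norms give $\|\Theta\|_{C^3}=O(\lambda s)$. Put $\tilde c(u,v)=\hat c(\phi(u),\phi(v))$. The function
$$\tilde c(u,v)-\Theta\Big(u,\frac{v-u}{|v-u|}\Big)$$
has the same unit level set as $c$. By Lemma 1(a) and (b),
$$\phi^*\gamma[\hat c]=\gamma[\tilde c]=\gamma[c]+O(\lambda s).$$
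This is the second bound in (4). ∎

### D. Proof of Proposition 2

Let $k_t$ be the heat kernel of $\mathcal M$. We use the following standard facts [17], [18]. For fixed $i,j$ and $t\le1$,
$$|\nabla_x^i\nabla_y^jk_t(x,y)|\le Ct^{-(d+i+j)/2}e^{-d_{\mathcal M}(x,y)^2/(Ct)}.\tag{10}$$
These derivatives are bounded for $t\ge1$. Near the diagonal,
$$k_t=(4\pi t)^{-d/2}\big(e^{-d_{\mathcal M}^2/(4t)}+O(t+d_{\mathcal M}^2)\big).$$

**Step 1: The weights are nearly deterministic.** Let $d_\epsilon$ be the distance of $\mathfrak g_\epsilon$. Let $J_0=1+O(\epsilon^2)$ be the density of its volume with respect to the original volume. Let $J$ be the density of the image of $\hat m$ under $T$.

Tameness and (4) give $|\Psi_{ij}-T_i^{-1}T_j|\lesssim1/n$ on $B_1$. Also by (4), at a point $x$, the numerator defining $\hat m$ differs from $\chi(2d_\epsilon(x,x_i)/\epsilon)$ by $\lesssim1/n$. So does each term of the denominator, with $x_j$ in place of $x_i$. There are $O(n)$ relevant terms, and their sum is $\asymp n$. Summing over charts, we obtain w.o.p.
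$$|J-J_0|\lesssim\frac1n,\qquad \big|\hat k(\omega,\omega')-\mathsf k\big(d_\epsilon(T\omega,T\omega')/\epsilon\big)\big|\lesssim\frac{\epsilon^{-d}}n .\tag{11}$$
Moreover, $\hat k(\omega,\omega')=0$ when $d_{\mathcal M}(T\omega,T\omega')>2\epsilon$.

**Step 2: A fixed function space.** Give $S=\mathcal M\times[0,1]$ the product of volume and Lebesgue measure. For each $x$, divide $[0,1]$ among the finitely many points of $T^{-1}(x)$. Do this in node order, in proportion to their contributions to $J(x)$. This identifies $(\Omega,\hat m)$ with $S$ weighted by $J$. Distances on $S$ refer to the first coordinate, and primes inside integrals denote evaluation at the integration variable.

On bounded functions on $S$, define
$$\mathcal A_0v=\nu v+\int k_{h^2}\,(v-v'),\qquad \mathcal Bv=\nu av+\int b\,(v-v'),$$
where
$$a=J-1,\qquad b=(JJ'\hat k-k_{h^2})\,\mathbf 1_{\{d_{\mathcal M}\le2\epsilon\}} .$$
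Both operators are symmetric. By (10), $J\hat{\mathcal A}-\mathcal A_0-\mathcal B$ has norm $O(N^{-p})$ for every $p$. The maximum principle gives $\|\hat{\mathcal A}^{-1}\|\le1/\nu$, so this difference is negligible below.

Define deterministic fields $a_0,b_0$ by replacing $J$ and $\hat k$ with $J_0$ and $\mathsf k(d_\epsilon/\epsilon)$. Write $\|(a,b)\|=\|a\|_\infty+\epsilon^d\|b\|_\infty$. Then
$$\|(a_0,b_0)\|\lesssim\epsilon,\qquad \|(a-a_0,b-b_0)\|\lesssim1/n .\tag{12}$$

We now make (12) hold for every configuration. Choose each $\phi_i$, when it exists, as a measurable function of the fit and the true positions of its nodes. Call $x$ *regular* if all nodes within $10\epsilon$ of $x$ have fits satisfying Proposition 1, and (11) holds at $x$, with the constants obtained above. At irregular points set $a=a_0$. At pairs containing an irregular point set $b=b_0$.

W.o.p. this changes nothing. The modified fields at $x$ depend only on the marked nodes within distance $\lambda^{12}\epsilon$ of $x$.

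Finally, let $\psi_x$ be the probability density on $S$ proportional to $J_0\,\mathsf k(d_\epsilon(x,\cdot)/\epsilon)$. By Lemma 1(c), in a rescaled chart it differs from a translation-invariant density by $\lesssim\epsilon^2$ in $C^1$. Hence
$$\psi_x\lesssim\epsilon^{-d},\qquad|\nabla_x\psi_x|\lesssim\epsilon^{-d-1},\qquad\nabla_x\!\int\psi_xU=\nabla U(x)+o(1)\|U\|_{C^2}.\tag{13}$$

**Step 3: Decay of the inverse.** Put $\langle x,y\rangle=1+d_{\mathcal M}(x,y)/\epsilon$, and note that $\epsilon\langle x,y\rangle=O(1)$. Define
$$|v|_x=\operatorname{osc}v+\epsilon\sup|v|,\qquad\text{both taken over }B(x,5\epsilon)\times[0,1].$$
A geometric series gives
$$\mathcal A_0^{-1}=e^{-h^2}(I+h^{-2}G_h),\qquad G_h=h^2\sum_{m\ge1}e^{-mh^2}k_{mh^2}.$$
By (10), $|\nabla_x^i\nabla_y^jG_h|\lesssim(\epsilon+d_{\mathcal M})^{2-d-i-j}$ for $i,j\in\{0,1\}$.

Let $|U|\le1$, with $U$ supported within $4\epsilon$ of $y$. Then
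$$|\mathcal A_0^{-1}U|_x\lesssim\langle x,y\rangle^{1-d},\qquad\text{and}\qquad|\mathcal A_0^{-1}U|_x\lesssim\langle x,y\rangle^{-d}\ \text{ if }\Big|\int U\Big|\le\epsilon^{d+1}.\tag{14}$$
For the second bound, subtract $G_h(\cdot,y)$ inside the integral and treat the mean of $U$ separately.

Partition $\mathcal M$ into cells $Q$ of diameter at most $\epsilon$ and volume $\asymp\epsilon^d$. We also write $Q$ for a chosen point of the cell. Split $\mathcal B=\sum_Q\mathcal B_Q$, where
$$\int w\,\mathcal B_Qv=\nu\int_{Q\times[0,1]}avw+\frac12\int_{Q\times[0,1]}\int_S b\,(v-v')(w-w').$$
Since $\nu\le\epsilon^2$,
$$\Big|\int w\,\mathcal B_Qv\Big|=O\big(\|(a,b)\|\,\epsilon^d\,|v|_Q|w|_Q\big).\tag{15}$$

The function $\mathcal B_Qv$ is supported within $3\epsilon$ of the point $Q$, and is bounded by $O(\|(a,b)\||v|_Q)$. Taking $w=1$ in (15) shows that, after normalization, the second bound in (14) applies to it. Therefore
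$$|\mathcal A_0^{-1}\mathcal Bv|_x\lesssim\|(a,b)\|\sum_Q\langle x,Q\rangle^{-d}|v|_Q .$$
Splitting according to whether $\langle Q,y\rangle\ge\langle x,y\rangle/2$ gives
$$\sum_Q\langle x,Q\rangle^{-d}\langle Q,y\rangle^{1-d}=O\big(\lambda\langle x,y\rangle^{1-d}\big).\tag{16}$$

For large $A$, the operator $\mathcal A_0^{-1}\mathcal B$ thus has norm at most $1/2$ for the norm $\sup_x\langle x,y\rangle^{d-1}|v|_x$. The Neumann series defines $v_y=h^2(\mathcal A_0+\mathcal B)^{-1}\psi_y$ and gives
$$|v_y|_x\lesssim\epsilon^{2-d}\langle x,y\rangle^{1-d}.\tag{17}$$
In particular, $|v_y|_x\lesssim\epsilon$ on far pairs. The same bounds hold for any source of size $\lesssim\epsilon^{-d}$ supported within $4\epsilon$ of $y$.

Define
$$\Gamma_{a,b}(x,y)=\int\psi_xv_y,\qquad\Gamma_N=\mathbb E\,\Gamma_{a,b}.$$
Since $\nabla_x\psi_x$ has mean zero, (13) and (17) give $|\nabla\Gamma_{a,b}|\lesssim1$ on far pairs.

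By (11), the function $J\hat\psi_\omega-\psi_{T\omega}$ has mean zero and $L^1$ norm $\lesssim1/n$. Replace the two sources one at a time and use (17). On far pairs, w.o.p.,
$$|\hat\Gamma(\omega,\omega')-\Gamma_{a,b}(T\omega,T\omega')|\lesssim\epsilon/n=r_N.\tag{18}$$

**Step 4: Fluctuations.** The marked configurations in different cells are independent. Change the configuration in one cell $Q$, and mark the new objects with tildes. By Step 2, the fields change by $\lesssim1/n$, and only within distance $\lesssim\epsilon$ of $Q$. The resolvent identity gives
$$\Gamma_{a,b}(x,y)-\Gamma_{\tilde a,\tilde b}(x,y)=h^{-2}\int v_x\,(\tilde{\mathcal B}-\mathcal B)\tilde v_y .\tag{19}$$
For a far pair, (15) and (17) bound its absolute value by
$$c_Q\lesssim\frac{\epsilon^{2-d}}n\langle Q,x\rangle^{1-d}\langle Q,y\rangle^{1-d}\lesssim r_N\big(\langle Q,x\rangle^{1-d}+\langle Q,y\rangle^{1-d}\big).$$
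Since $d\ge2$, we have $\sum_Q\langle Q,x\rangle^{2-2d}=O(\lambda)$. Hence $\sum_Qc_Q^2\lesssim r_N^2$.

McDiarmid's inequality [19] bounds the probability of a deviation $t$ from the mean by $2\exp(-2t^2/\sum_Qc_Q^2)$. So $|\Gamma_{a,b}-\Gamma_N|\lesssim r_N$ w.o.p. at each far pair. A net of polynomial size and the gradient bound make this uniform over far pairs. With (18), this is the asserted estimate.

**Step 5: The mean.** Use (19) to compare $(a,b)$ with $(0,0)$, and sum over all cells. Since $\epsilon\sum_Q\langle Q,x\rangle^{1-d}=O(1)$, we get $|\Gamma_{a,b}-\Gamma_{0,0}|\lesssim\|(a,b)\|$ on far pairs.

For the gradient, put $v^0_x=h^2\mathcal A_0^{-1}\psi_x$. The second bound in (14) gives $|\nabla_xv^0_x|_Q\lesssim\epsilon^{1-d}\langle Q,x\rangle^{-d}$. By (15)–(17), on far pairs,
$$|\nabla_x(\Gamma_{a,b}-\Gamma_{0,0})|\lesssim\|(a,b)\|\,\epsilon^{1-d}\langle x,y\rangle^{1-d}\lesssim\|(a,b)\| .$$
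The same holds for $\nabla_y$ by symmetry. By (12), these bounds tend to zero when $A$ is large.

On far pairs, $\Gamma_{0,0}=e^{-h^2}\iint\psi_xG_h\psi_y$. The Riemann sums $G_h$ converge to $G=\int_0^\infty e^{-t}k_t\,dt$ in $C^2$ on compact sets off the diagonal. By (13), $\Gamma_{0,0}\to G$ in $C^1$ on such sets. Hence so does $\Gamma_N$. ∎

### E. Proof of Theorem 1

**Interpolation.** Let $\|U\|_{C^\beta}=O(1)$. The interpolation window corresponds to a region of radius $O(\lambda^2N^{-1/d})$ on $\mathcal M$. There, $U\circ\iota_{x_i}$ is within $O((\lambda^2N^{-1/d})^\beta)$ of a Taylor polynomial. Composing with the tame map $\phi_i^{-1}$ gives a polynomial of degree at most $\lceil\beta\rceil D$, at a further cost of $O(1/N)$.

By (4), $|U(T_iz^i_j)-U(x_j)|\lesssim r_N$. The points $z^i_j$ are $o(1)$-dense relative to the radius of the window. Comparing the minimizing polynomial with the one just constructed gives, w.o.p. and for all such $U$,
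$$\sup_\omega|\hat U(\omega)-U(T\omega)|\lesssim N^{-\beta/d}+r_N .\tag{20}$$
In particular, $|\hat f-f\circ T|\lesssim r_N$, since $1/N\le r_N$.

**The optimal cost is small.** The map $T$ is onto, so some $\pi$ has $T\pi(i)=x'_i$ for all $i$. This map is feasible by (6). Its cost (5) is $\lesssim r_N$, by (20) and by Proposition 2 applied to both graphs.

For the chosen $\pi$, define $\Phi_N(x'_i)=T\pi(i)$. By feasibility, $\Phi_N$ changes distances by $o(1)$. Its cost is also $\lesssim r_N$. So, for a deterministic $0<\tau_N\lesssim r_N$ and all test points $x,y$,
$$|f(\Phi_Nx)-f(x)|\le\tau_N,\qquad|\Gamma_N(\Phi_Nx,\Phi_Ny)-\Gamma_N(x,y)|\le\tau_N\ \text{ if }d_{\mathcal M}(x,y)\ge1/\lambda .\tag{21}$$

**Small cost forces alignment.** We show that any maps with these properties, defined on $o(1)$-dense finite sets, satisfy
$$\eta_N:=\max_xd_{\mathcal M}(x,\Phi_Nx)=O(\tau_N).$$
Suppose instead that $\eta_N/\tau_N\to\infty$ along a subsequence.

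A further subsequence of $\Phi_N$ converges uniformly to a distance-preserving map of the compact manifold. This map is an isometry that preserves $f$, so it is the identity. Thus $\eta_N\to0$.

Put $w_N(x)=\eta_N^{-1}\exp_x^{-1}(\Phi_Nx)$, so that $\max|w_N|=1$. By (21) and the $C^1$ convergence of $\Gamma_N$,
$$df(w_N)=o(1),\qquad\nabla_xG(x,y)\cdot w_N(x)+\nabla_yG(x,y)\cdot w_N(y)=o(1).\tag{22}$$
The second estimate is uniform on compact sets off the diagonal.

For each $x$, the vectors $\nabla_xG(x,y)$ with $y\ne x$ span $T_x\mathcal M$. Indeed, every smooth $U$ equals $\int G(\cdot,y)(1+\Delta_{\mathcal M})U(y)\,dy$, and $\nabla_xG$ is integrable. A vector orthogonal to all of them would annihilate every smooth function.

By compactness, finitely many points $y$ suffice to give a basis near every $x$. Choose test points converging to these, and pass to a subsequence along which $w_N$ converges at them. Solving the linear equations (22) then shows that $w_N$ converges uniformly to a smooth vector field $w$. This field has $\max|w|=1$ and satisfies (22) with zero right sides.

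The flow of $w$ therefore preserves $f$ and $G$. Pull back the metric by this flow at any fixed time. Let $\Delta'$ be the resulting Laplacian and $J'$ the resulting volume density. Equality of the Green's kernels gives
$$(1+\Delta')^{-1}U=(1+\Delta_{\mathcal M})^{-1}(J'U)\quad\text{for all }U .$$
Taking $U=1$ gives $J'=1$, and then $\Delta'=\Delta_{\mathcal M}$. So the flow consists of isometries that preserve $f$. Assumption 1 forces $w=0$, a contradiction. ∎

### F. Proofs of Theorem 2 and Corollary 1

**Upper bound.** By Theorem 1 and (20), w.o.p. over both graphs,
$$\max_i|\hat g(\pi i)-g(x'_i)|\lesssim N^{-\beta/d}+r_N$$
for all $\|g\|_{C^\beta}\le1$. By Markov's inequality, w.o.p. over the training graph, the conditional failure probability is at most $N^{-2}$. Clipping bounds the error on failure by $2$. Averaging over orderings does not increase the expected maximum error, by convexity and exchangeability. Assumption 3 now gives the bound on $R_S(\hat F)$.

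**Implementation by GNNs.** Fix $N$. Let $F$ be any bounded equivariant predictor that depends only on the graph and the rounded inputs. For an integer $m$, divide $[-m,m]$ into bins of width $1/(Nm)$. Build a GNN in four stages.

1. Nodewise ReLU layers compute the indicator vector of each node's bin. They do so exactly, except in margins of relative width $1/m$ at the bin boundaries.
2. Suppose that the bins of the nodes are distinct. Applying $-\mathbf L$ and then $\sigma$ gives each node the indicator of its neighbors' bins. The identity $pq=\sigma(p+q-1)$ for bits gives the outer product of its two indicators.
3. Choose a polynomial that equals $N$ at zero and vanishes at every nonzero Laplacian eigenvalue of every graph on $N$ nodes. On a connected graph, this filter sums a signal over all nodes. Applied to the outer products, it gives every node the adjacency matrix indexed by bins.
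4. By equivariance, this matrix and the node's own bin determine its output under $F$. There are finitely many cases, so nodewise ReLU layers reproduce them all. A final clipping keeps the output bounded.

If $df\ne0$ almost everywhere, the law of $f(x_i)$ has a density. The probability of a shared bin, or of an input in a margin, then tends to zero as $m\to\infty$. The graph is connected w.o.p. So for all large $m$, the expected maximum error of this GNN exceeds that of $F$ by at most $1/N$. This completes (i).

**The lower bound $r_N$.** Suppose there is a coordinate box, with first coordinate $t$, on which $\partial_tf=0$ and $\partial_tg\ge c_0>0$. Fix a test node whose position $x$ lies in the middle half of the box. Let $x^+$ be its shift by $c_1r_N$ in the coordinate $t$.

The $\epsilon$-neighborhoods of $x$ and $x^+$ differ by a set of $\mu$-measure $O(\epsilon^{d-1}c_1r_N)=O(c_1/N)$. For small $c_1$, no other node lies in this set with probability at least $1/2$. In that case the two positions give the same graph and the same inputs, while their targets differ by at least $c_0c_1r_N$.

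The errors of any predictor at the two positions therefore sum to at least $c_0c_1r_N$. The sampling densities at $x$ and $x^+$ are comparable. Integrating over $x$ shows that the expected absolute error at every node is at least $cr_N$. Thus every predictor has $R_S\ge cr_N$.

Since $f$ is scalar and $d\ge2$, a box with $\partial_tf=0$ always exists. For Theorem 2(ii), take $g$ to be a small multiple of a cutoff of $t$. Under the hypotheses of Corollary 1, a suitable box exists for the given $g$, near a point where $df$ and $dg$ are independent.

**The lower bound $N^{-\beta/d}$.** Take $\asymp N$ disjoint balls of radius $c_2N^{-1/d}$. On each, place a smooth bump of height $c_3N^{-\beta/d}$ with an independent random sign. For small $c_3$, the sum has $C^\beta$ norm at most one. For small $c_2$, each ball contains no training node with probability at least $1/2$, and its sign is then independent of all observations.

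A given test node falls in the central half of such a ball with probability bounded below. The risk averaged over the signs is therefore at least $cN^{-\beta/d}$. Together with the previous bound, this proves (ii). ∎

**Proof of Corollary 1.** Almost surely the training inputs are distinct, so a nodewise ReLU network interpolates the labels. Hence $\inf_{\mathcal H_\infty}R_E=0$, and
$$GA=\inf_{\mathcal H_\infty}R_S\ge cr_N .$$

For the upper bound, fix one reference graph for which Theorem 1 fails with conditional probability at most $N^{-2}$. The infimum may use networks that depend on the model, so consider the predictor $i\mapsto g(T\pi(i))$. Its expected maximum error is $\lesssim r_N$. Averaging it over orderings and implementing it by a GNN gives $GA\lesssim r_N$.

The last claim follows from Theorem 2(i) with $\beta=d$, since $1/N\le r_N$. ∎
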